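# STAGNATION OF EXACT NEWTON METHODS ON GAUSSIAN POLYNOMIAL SYSTEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $F$ be a system of $n$ independent Gaussian (Kostlan) polynomials of a common degree $d\ge 2$ in $n$ real or complex unknowns. We consider methods that learn about $F$ only from its values and from exact solutions of square linear systems in which the Jacobian occurs once, untransposed. Examples are Newton's method with a line search, Newton–GMRES, and pseudo-transient and linear homotopy continuation. Suppose such a method makes $W$ calls, its trial points and output span at most $K$ dimensions, and $K(W+K\log(nd))=o(n)$. We show that, with probability tending to one, its output has residual at least $(1-o(1))\|F(0)\|$. For fixed $d$, Newton's method with a line search therefore needs at least of order $\sqrt{n/\log n}$ iterations to remove any fixed fraction of the residual. For real systems we prove two complements. The threshold $KW\asymp n$ is sharp, up to the logarithm, for achieving a small fixed reduction. An inexact Newton method based on least-squares steps, which lies outside the class, reduces the residual with high probability at a linear rate independent of $n$ and $d$, down to $O(n^{-1}\log n)\|F(0)\|$.

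**Key words.** Newton's method, inexact Newton methods, globalization, oversolving, random polynomial systems, lower complexity bounds

**AMS subject classifications.** 65H10, 65H20, 65Y20

## 1. Introduction.

We are concerned with solving

$$F(x)=0,\qquad F:\mathbf K^n\to\mathbf K^n,\qquad \mathbf K=\mathbf R\text{ or }\mathbf C, \tag{1.1}$$

when no good starting point is available. The usual remedy is to keep the Newton direction and choose the step length with care.

ALGORITHM DN (damped Newton method).

> LET $x_0=0$.
> FOR $k=0,1,\dots$ DO:
> &emsp;SOLVE $F'(x_k)s_k=-F(x_k)$.
> &emsp;CHOOSE $\theta_k$ USING THE VALUES OF $F$ ON THE LINES $x_j+\mathbf K s_j$, $j\le k$.
> &emsp;SET $x_{k+1}=x_k+\theta_ks_k$.

An *inexact* Newton method asks only that $\|F(x_k)+F'(x_k)s_k\|\le\eta_k\|F(x_k)\|$ for some $\eta_k<1$. Near a regular solution, the guaranteed rate improves as $\eta_k$ decreases [10]. Eisenstat and Walker [12] developed a global theory covering exact and inexact steps alike. Their backtracking, trust region and trust level methods all receive essentially the same guarantee: a limit point with invertible Jacobian is a solution and attracts the whole sequence. That theory does not say which of the methods makes real progress far from a solution.

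Experience suggests that the differences are large. Solving the Newton equation too accurately wastes work [13]. It can even cause backtracking to fail, since an accurate step may be almost orthogonal to the gradient of $\|F\|$ [23]. That explanation concerns a single step. It leaves open whether a better line search, a combination of several Newton steps, or a continuation strategy would remove the difficulty.

We show that none of them does, for the standard Gaussian model of a polynomial system. The results are the following.

- **Stagnation** (Theorem 3.4). A method that uses only values of $F$ and square linear solves with the untransposed Jacobian makes essentially no progress while $K(W+K\log(nd))\ll n$. Here $W$ counts evaluations and solves, and $K$ bounds the dimension spanned by the trial points and the output. For fixed $d$, Algorithm DN stagnates for at least of order $\sqrt{n/\log n}$ iterations.
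- **Sharpness** (Theorem 5.1). Over $\mathbf R$, a method in this class achieves a small fixed reduction once $KW$ is of order $n$.
- **Inexact steps** (Theorem 6.2). Over $\mathbf R$, an inexact Newton method using least-squares steps halves the residual in a bounded number of iterations. It reaches $O(n^{-1}\log n)\|F(0)\|$ in $O(\log n)$ iterations.

On these problems, then, suitable inexact steps need far fewer nonlinear iterations than exact ones, however the exact steps are damped or combined within the class.

Earlier negative results are of other kinds. Powell [19] and Byrd, Marazzi, and Nocedal [6] study convergence of line search Newton methods to nonstationary points. Cartis, Gould, and Toint [7] construct slow examples for Newton's method in minimization, and Yudin and Gasnikov [24] prove worst-case bounds for Gauss–Newton methods under a span condition. Dedieu and Smale [9] give lower bounds for Newton continuation along a path. Closest in spirit is the theorem of Dereziński, Epperly, and Meyer [11] that a linear system can require $n$ matrix-vector products when the transpose is unavailable. In our class a linear system is solved in one call, so the obstruction has to come from the nonlinearity.

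The Gaussian model is that of Smale's 17th problem [21]. For upper bounds in it see, e.g., Beltrán and Pardo [4] and Lairez [14] over $\mathbf C$, and Montanari and Subag [16], [17] over $\mathbf R$. Montanari and Subag [18] also prove hardness results for Lipschitz algorithms on related ensembles. Newton's method is far from Lipschitz, and we impose no continuity on our methods.

The class of methods is defined in §2. The stagnation theorem is proved in §3 and applied in §4. Sharpness is treated in §5 and inexact steps in §6. In §7 we review what has and has not been established.

**Preliminaries.** Norms are Euclidean, and $c$ and $C$ denote positive absolute constants. A standard Gaussian scalar $\xi$ over $\mathbf K$ has $\mathbf E|\xi|^2=1$. For a multi-index $\alpha$ put $m_\alpha(t)\equiv(|\alpha|!/\alpha!)^{1/2}t^\alpha$, so that $\sum_{|\alpha|=d}|m_\alpha(t)|^2=\|t\|^{2d}$. *Throughout, $n\ge2$, $d\ge2$, and*

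$$F(x)=\sum_{\alpha\in\mathbf N^{n+1},\ |\alpha|=d}m_\alpha(1,x)\,\xi_\alpha, \tag{1.2}$$

*where the $\xi_\alpha$ are independent standard Gaussian vectors in $\mathbf K^n$.* A linear isometry of the variable $x$ acts isometrically on the coefficients and so preserves the law of $F$. Solutions are plentiful: the expected number is $d^{n/2}$ even over $\mathbf R$ [20]. Note that $\|F(0)\|$ is close to $\sqrt n$.

Part (a) of the first lemma is Gaussian concentration. Part (b) combines the inequalities of Laurent and Massart [15] and Anderson [1].

LEMMA 1.1. *Let $g$ be standard Gaussian in $\mathbf K^N$ and let $\ell\ge0$.*

(a) *With probability at least $1-2e^{-\ell}$, $\big|\|g\|-\sqrt N\big|\le1+\sqrt{2\ell}$.*

(b) *If $\mathbf K=\mathbf R$, $0\preceq M\preceq I$, and $z$ is fixed, then each of the following holds with probability at least $1-e^{-\ell}$:*

$$g^TMg\le\operatorname{tr}M+2\sqrt{\ell\operatorname{tr}M}+2\ell,\qquad (z+g)^TM(z+g)\ge\operatorname{tr}M-2\sqrt{\ell\operatorname{tr}M}.$$

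LEMMA 1.2. *Let $h$ be a standard Gaussian vector. Let $\lambda_1,\dots,\lambda_Q$ be linear functionals, each chosen as a function of the values of its predecessors at $h$. Then, with probability at least $1-2e^{-\ell}$,*

$$|\lambda_Q(h)|\le(\sqrt Q+1+\sqrt{2\ell})\,\|\lambda_Q\|.$$

*Proof.* Enlarge the space if its dimension is less than $Q$. Orthonormalize the functionals as they arrive, taking any new orthonormal functional when $\lambda_j$ lies in the span of those already formed. Given the past, the value of each new functional at $h$ is standard Gaussian. Hence the $Q$ values form a standard Gaussian vector. Apply Lemma 1.1(a) and the Cauchy–Schwarz inequality. □

LEMMA 1.3 (Banach [3]). *If $p$ is a homogeneous polynomial map of degree $d$ between Euclidean spaces and $\|p\|\le M$ on the unit sphere, then $p$ has Lipschitz constant at most $dM$ on the unit ball.*

## 2. A class of Newton-like methods.

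A *linear-solve method* obtains all of its information about $F$ from calls of the following two kinds.

- *Evaluation.* The method names $x\in\mathbf K^n$ and receives $F(x)$.
- *Solve.* The method names $x\in\mathbf K^n$, matrices $B\in\mathbf K^{r\times r}$, $P\in\mathbf K^{r\times n}$, $S\in\mathbf K^{n\times r}$ for any $r$, and $w\in\mathbf K^r$. It receives the exact solution $z$ of
$$\big(B+PF'(x)S\big)z=w, \tag{2.1}$$
or is told that the matrix is singular.

Between calls, the method may perform any measurable computation and draw random numbers. At the end it outputs a point. We say that it has *type $(K,W)$* if it makes at most $W$ calls, and if the points $x$ that it names, together with its output, span a subspace of dimension at most $K$. This subspace may depend on $F$.

The Newton equation is (2.1) with $B=0$ and $P=S=I$. Shifted, bordered, projected and preconditioned Newton equations also have this form. So does a product $F'(x)v$, which is the second block of the solution of

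$$z_1=v,\qquad z_2-F'(x)z_1=0.$$

The iterates need not decrease $\|F\|$ or lie in the span of the computed steps, and arithmetic is exact.

The class does not provide $F'(x)^*w$, or a regularized least-squares step, in a single call. This division already appears in [12, §8]. The nonorthogonality condition there holds near a point with invertible Jacobian for conjugate gradients on the normal equations and for the dogleg curve. For GMRES it needs a further hypothesis.

## 3. The stagnation theorem.

The proof compares two quantities. Every new direction brings nonlinear terms that no earlier information could anticipate. Lemmas 3.1 and 3.3 isolate these terms and bound their sum from below. To cancel that sum, a method needs information about one particular combination of the equations. Lemma 3.2 shows that each solve reveals at most two numbers about any such combination.

We first expose $F$ in an adaptively chosen frame, in the manner of the Gaussian conditioning technique [5]. Fix $1\le K\le n$ and index coordinates by $0,\dots,K$. Let $\mathcal A$ be the set of $\alpha\in\mathbf N^{K+1}$ with $|\alpha|=d$ whose last nonzero entry is at least two. Let $\mathcal B_j$ be the set of $\beta\in\mathbf N^{K+1}$ with $|\beta|=d-1$ and $\beta_i=0$ for $i>j$.

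LEMMA 3.1. *Let $e_1,\dots,e_K$ be orthonormal and set $V_j\equiv\operatorname{span}\{e_1,\dots,e_j\}$. Assume that each $e_{j+1}$ is a function of $e_1,\dots,e_j$ and of $F(x)$ and $F'(x)$ for $x\in V_j$. Then, on an enlarged probability space, there are independent standard Gaussian vectors $g_\alpha\in\mathbf K^n$ $(\alpha\in\mathcal A)$ and matrices $H_\beta\in\mathbf K^{n\times n}$ $(\beta\in\mathcal B_K)$ with the following property. If $j\le K$, $x=\sum_{l=1}^jt_le_l$, and $t=(1,t_1,\dots,t_j,0,\dots,0)$, then*

$$F(x)=G(t)+L(t), \tag{3.1}$$

*where*

$$G(t)\equiv\sum_{\alpha\in\mathcal A}m_\alpha(t)g_\alpha,\qquad L(t)\equiv\sqrt d\sum_{l=1}^jt_l\sum_{\beta\in\mathcal B_{l-1}}m_\beta(t)H_\beta e_l,$$

*and*

$$F'(x)z=\sqrt d\sum_{\beta\in\mathcal B_j}m_\beta(t)H_\beta z\qquad\text{for }z\perp V_j. \tag{3.2}$$

*Proof.* At stage $j$, expand $F$ in orthonormal coordinates that begin with $e_1,\dots,e_j$. Expose the coefficients of all monomials of degree at most one in the coordinates of $V_j^\perp$. These determine $F$ and $F'$ on $V_j$, and hence $e_{j+1}$. We show by induction that, given everything exposed, the other coefficients are independent standard Gaussians.

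At stage $0$ this is clear, and we take $g_{(d,0,\dots,0)}=F(0)$ and $H_{(d-1,0,\dots,0)}=F'(0)/\sqrt d$. At stage $j$, the unexposed monomials span a space invariant under isometries of $V_j^\perp$. We may therefore make $e_{j+1}$ the next coordinate vector without changing the conditional law of their coefficients.

The monomials newly exposed at stage $j+1$ are of two sorts. The first are $m_\alpha(t)$ with $\alpha_{j+1}\ge2$ and no later nonzero entry; call their coefficients $g_\alpha$. The second are $\sqrt d\,m_\beta(t)z_i$, where $\beta\in\mathcal B_{j+1}\setminus\mathcal B_j$ and $z_i$ is a coordinate of $V_{j+1}^\perp$. Their coefficients define $H_\beta$ on $V_{j+1}^\perp$, and we define $H_\beta$ on $V_{j+1}$ by auxiliary independent Gaussians.

Given the past, the new $g_\alpha$ and $H_\beta$ are standard Gaussian and independent of the coefficients still unexposed. This completes the induction. For $\beta\in\mathcal B_j$, the coefficient of $\sqrt d\,m_\beta(t)t_{j+1}$ is $H_\beta e_{j+1}$, and (3.1) and (3.2) follow. □

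Now consider a method of type $(K,W)$ and fix its random numbers. Let $e_1,\dots,e_K$ be obtained by orthonormalizing, in order, the points that it names and its output. If fewer than $K$ vectors result, complete the list by a fixed rule. Lemma 3.1 applies to this frame. Let $t=(1,t_1,\dots,t_K)$ be the coordinate vector of the output.

The next lemma is the main step. It is a leave-one-out argument applied to the entire run of the method.

LEMMA 3.2. *Let $u$ be a unit vector that is a function of $(g_\alpha)_{\alpha\in\mathcal A}$. Then, with probability at least $1-2e^{-\ell}$,*

$$|u^*L(t)|\le\big(\sqrt{2W+1}+1+\sqrt{2\ell}\big)\|t\|^d.$$

*Proof.* Condition on all $g_\alpha$ and all $(I-uu^*)H_\beta$, and regard these as known. The array $h\equiv(u^*H_\beta)_\beta$ remains standard Gaussian. We reproduce the run while reading at most two linear functionals of $h$ per call.

Suppose that the run has been reproduced up to a call at $x$. Then the frame is known up to a stage $j$ with $x\in V_j$. Use (3.1), its derivatives in $t_1,\dots,t_j$, and (3.2). They show that the vector $(I-uu^*)F(x)$ and the whole matrix $(I-uu^*)F'(x)$ are known. They also show that $u^*F(x)$, and $u^*F'(x)v$ for any known $v$, are known affine functions of $h$. Thus an evaluation costs one functional.

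For a solve, write the matrix in (2.1) as $M=M_0+pa$, where

$$M_0\equiv B+P(I-uu^*)F'(x)S,\qquad p\equiv Pu,\qquad a\equiv u^*F'(x)S.$$

Only the row vector $a$ is unknown. Define the known subspaces

$$Z_0\equiv\{z\mid M_0z\in\operatorname{span}\{p\}\},\qquad Z\equiv\{z\mid M_0z\in\operatorname{span}\{p,w\}\}.$$

Then $\ker M\subseteq Z_0\subseteq Z$, every solution of $Mz=w$ lies in $Z$, and $\dim Z\le\dim Z_0+1$. If $\dim Z_0\ge2$, then $M$ is singular, because it maps $Z_0$ into $\operatorname{span}\{p\}$. Otherwise $\dim Z\le2$, and two functionals determine $a$, and hence $M$, on $Z$. This decides whether $M$ is singular and yields the solution if it is not.

After at most $2W$ functionals, the whole frame and $t$ are known. Then $u^*L(t)$ is one more linear functional of $h$. Since the $e_l$ are orthonormal, its squared norm is

$$d\sum_{l=1}^K|t_l|^2\sum_{\beta\in\mathcal B_{l-1}}|m_\beta(t)|^2=\sum_{|\alpha|=d,\ \alpha\notin\mathcal A}|m_\alpha(t)|^2\le\|t\|^{2d}.$$

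Apply Lemma 1.2 with $Q=2W+1$. □

For a fixed $t\in\mathbf K^{K+1}$, the vector $G(t)$ is $\varphi(t)$ times a standard Gaussian vector, where

$$\varphi(t)^2\equiv\sum_{\alpha\in\mathcal A}|m_\alpha(t)|^2\le\|t\|^{2d}.$$

LEMMA 3.3. *For every $t\in\mathbf K^{K+1}$, $\varphi(t)\ge\max\{|t_0|^d,\ \|t\|^d/\sqrt{K+1}\}$.*

*Proof.* Put $a_l\equiv|t_0|^2+\dots+|t_l|^2$ and $y_l\equiv a_l^{d/2}$. For $l\ge1$, the $\alpha\in\mathcal A$ whose last nonzero entry is in position $l$ contribute

$$\psi_l^2\equiv y_l^2-y_{l-1}^2-c_l^2,\qquad\text{where } c_l^2\equiv d|t_l|^2a_{l-1}^{d-1}. \tag{3.3}$$

Convexity of $a\mapsto a^{d/2}$ gives $c_l^2\le2y_{l-1}(y_l-y_{l-1})$, and so $\psi_l^2\ge(y_l-y_{l-1})^2$. Therefore

$$\varphi(t)^2\ge y_0^2+\sum_{l=1}^K(y_l-y_{l-1})^2\ge\max\Big\{y_0^2,\ \frac{y_K^2}{K+1}\Big\}.\qquad\square$$

THEOREM 3.4 (stagnation of linear-solve methods). *There is an absolute constant $C$ with the following property. Let $F$ be given by* (1.2), *let $1\le K\le n$, $W\ge1$, and $\ell\ge0$, and set*

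$$\delta\equiv C\left(\frac{K\,\big(W+K\log(nd)+\ell\big)}{n}\right)^{1/2}.$$

*Then the output $x$ of any linear-solve method of type $(K,W)$ satisfies*

$$\|F(x)\|\ge(1-\delta)\sqrt n\,\max\left\{1,\ \frac{(1+\|x\|^2)^{d/2}}{\sqrt{K+1}}\right\} \tag{3.4}$$

*with probability at least $1-e^{-\ell}$.*

*Proof.* Let $\mathcal N$ be an $\epsilon$-net of the unit sphere of $\mathbf K^{K+1}$, with $\epsilon=1/(2dn)$ and $|\mathcal N|\le(5dn)^{2K+2}$. Put

$$\Lambda\equiv\sqrt{2W+1}+1+\sqrt{2\ell+2\log(4|\mathcal N|)}.$$

For a suitable $C$ we have $3\Lambda\sqrt{(K+1)/n}\le\delta$. We may assume that $\delta<1$, so $\Lambda\le\sqrt n$.

For $t'\in\mathcal N$ let $u_{t'}\equiv G(t')/\|G(t')\|$, which is a function of the $g_\alpha$. By Lemmas 1.1(a) and 3.2, with probability at least $1-e^{-\ell}$ we have

$$\big|\|G(t')\|-\sqrt n\,\varphi(t')\big|\le\Lambda,\qquad|u_{t'}^*L(t)|\le\Lambda\|t\|^d\qquad\text{for all }t'\in\mathcal N. \tag{3.5}$$

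Assume (3.5), and let $M$ be the maximum of $\|G\|$ on the unit sphere. Lemma 1.3 gives $M\le2\sqrt n+d\epsilon M$, so $M\le4\sqrt n$. Choose $t'\in\mathcal N$ within $\epsilon$ of $\hat t\equiv t/\|t\|$. Applying Lemma 1.3 to $G$ and to $(m_\alpha)_{\alpha\in\mathcal A}$, we obtain

$$\|G(\hat t)-G(t')\|\le\frac2{\sqrt n},\qquad|\varphi(\hat t)-\varphi(t')|\le\frac1{2n}.$$

Since $\Lambda>5/2$, it follows from (3.1) and (3.5) that

$$\begin{aligned}\frac{\|F(x)\|}{\|t\|^d}&\ge\operatorname{Re}u_{t'}^*G(\hat t)-\frac{|u_{t'}^*L(t)|}{\|t\|^d}\\&\ge\|G(t')\|-\frac2{\sqrt n}-\Lambda\\&\ge\sqrt n\,\varphi(\hat t)-3\Lambda.\end{aligned}$$

Lemma 3.3 gives $\varphi(\hat t)\ge(K+1)^{-1/2}$, so $3\Lambda\le\delta\sqrt n\,\varphi(\hat t)$. Hence $\|F(x)\|\ge(1-\delta)\sqrt n\,\varphi(t)$. Since $t_0=1$ and $\|t\|^2=1+\|x\|^2$, Lemma 3.3 now gives (3.4). The bound holds for every value of the method's random numbers, and so it holds for the randomized method. □

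*Remark.* For real quadratic systems the factor $\log n$ can be removed. When $d=2$, we have $G(t)=\Gamma(t_0^2,\dots,t_K^2)^T$ for an $n\times(K+1)$ standard Gaussian matrix $\Gamma$. By the standard bound on its least singular value [8], with probability at least $1-e^{-\ell}$,

$$\|G(t)\|\ge(\sqrt n-\sqrt{K+1}-\sqrt{2\ell})\,\varphi(t)\quad\text{for all }t.$$

For $\epsilon\in(0,1)$, apply Lemma 3.2 to an $\epsilon$-net of the unit sphere of the range of $\Gamma$ with at most $(3/\epsilon)^{K+1}$ points. One of these points satisfies $u^TG(t)\ge(1-\epsilon^2/2)\|G(t)\|$. Thus (3.4) holds, with probability at least $1-2e^{-\ell}$, for

$$\delta=\epsilon^2/2+C\big[K(W+K\log(3/\epsilon)+\ell)/n\big]^{1/2}.$$

## 4. Applications.

**Application 1. Newton's method with a line search.** Algorithm DN includes Algorithm ENB of [12] with step halving or interpolation. It also includes exact line searches, nonmonotone rules, and negative or complex step lengths. If a Jacobian is singular, we let the iteration stop.

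COROLLARY 4.1. *For every $K\ge1$, with probability at least $1-3/n$, the iterates of Algorithm* DN *satisfy*

$$\min_{k\le K}\|F(x_k)\|\ge\Big(1-CK\sqrt{\frac{d+\log n}{n}}\Big)\|F(x_0)\|.$$

*Proof.* We may assume that $K\le n$. On a line, $F$ is a polynomial of degree at most $d$ and is determined by $d+1$ evaluations. Performing $K$ iterations and returning the best iterate is therefore a method of type $(K,(d+2)K)$. Apply Theorem 3.4 with $\ell=\log n$, and bound $\|F(0)\|$ by Lemma 1.1(a). □

**Application 2. Newton iterative and multistep methods.** GMRES and other transpose-free Krylov solvers use only products $F'(x)v$. Preconditioning with the exact inverse of a current or earlier Jacobian is a solve. The class also contains the chord and Shamanskii methods, Anderson acceleration of Newton steps, and piecewise linear backtracking through GMRES iterates [12, §8].

Let $K$ bound the number of trial points, and let $W$ bound the total number of evaluations, products and solves. By Theorem 3.4, such a method cannot bring the residual below a fixed fraction of $\sqrt n$, except with probability at most $1/n$, unless $K(W+K\log(nd))$ is at least of order $n$.

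**Application 3. Continuation methods.** Let $F_0$ be a start system chosen independently of $F$. Euler predictor and Newton corrector steps for $\lambda F+(1-\lambda)F_0$ have the form (2.1). So do their pseudo-arclength versions and the pseudo-transient steps $(\mu I+F'(x))s=-F(x)$. Projective Newton steps at $(1,x)$ are also included, because the derivative of the homogenized system sends $(z_0,z)$ to $d\,z_0F(x)+F'(x)(z-z_0x)$.

Step sizes in these methods often depend on information, such as a condition number, that our calls do not supply. A limited amount of such information does not help.

COROLLARY 4.2. *Suppose that a method also receives a string of $b$ bits, which may depend on $F$ in any way, and that it has type $(K,W)$ for every string. Then Theorem* 3.4 *holds with $\ell+b$ in place of $\ell$ in the definition of $\delta$.*

*Proof.* Apply the theorem to each of the $2^b$ strings and add the failure probabilities. □

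For example, suppose that each continuation step uses a bounded number of calls. Suppose also that its step size is selected, even with full knowledge of $F$, from a list of $(nd)^{O(1)}$ values. There is a constant $c'>0$, depending only on these bounds, such that after at most $c'\sqrt{n/\log(nd)}$ steps

$$\frac{\|F(x)\|}{(1+\|x\|^2)^{d/2}}\ge n^{1/4}$$

with probability at least $1-1/n$, for all large $n$. The left-hand side is the residual on the unit sphere, the setting of Smale's problem. No assumption is made that the method stays near its path. Methods that evaluate different equations at different points, such as rigid continuation [14], are not covered.

## 5. Sharpness.

In this section and the next, $\mathbf K=\mathbf R$. We show that the product $KW$ in Theorem 3.4 is the right measure. Let $K$ and $m$ be positive integers with $Km<n\le K^2m$.

ALGORITHM NS (null space method).

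> LET $x_0=0$ AND $t_1,\dots,t_K>0$ BE GIVEN.
> SET $u=F(0)/\|F(0)\|$ AND CHOOSE A SUBSPACE $U\ni u$ OF DIMENSION $Km$.
> FOR $l=1,\dots,K$ DO:
> &emsp;CHOOSE $S_l\perp N_1+\dots+N_{l-1}$ OF DIMENSION $n-(K-1)m$.
> &emsp;COMPUTE $N_l=\{z\in S_l\mid F'(x_{l-1})z\in U\}$.
> &emsp;LET $e_l$ MINIMIZE $u^TF'(x_{l-1})e$ OVER UNIT VECTORS $e\in N_l$.
> &emsp;SET $x_l=x_{l-1}+t_le_l$.

The subspaces $U$ and $S_l$ are chosen by fixed rules from $u$ and $N_1,\dots,N_{l-1}$, respectively.

THEOREM 5.1 (sharpness). *Algorithm* NS *is almost surely a linear-solve method of type $(K,2Km+1)$. For suitable $t_1,\dots,t_K$ depending only on $n,d,K,m$,*

$$\mathbf E\|F(x_K)\|^2\le0.99\,n=0.99\,\mathbf E\|F(0)\|^2.$$

*Proof.* Lemma 3.1 applies to $e_1,\dots,e_K$. By (3.2), the restriction of $F'(x_{l-1})$ to $S_l$ has a nondegenerate Gaussian component independent of $U$ and $S_l$. Hence $\dim N_l=m$ almost surely, and $m$ square solves give a basis of $N_l$. Another $m$ products give $e_l$. This proves the assertion about the type.

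Use the notation (3.3) with $t_0=1$. By (3.1) and (3.2),

$$L(t)=\sum_lc_lb_l,\qquad b_l\equiv(da_{l-1}^{d-1})^{-1/2}F'(x_{l-1})e_l\in U.$$

Condition on the $g_\alpha$ and on the projections of the $H_\beta$ onto $U^\perp$. At step $l$, the algorithm reads the projections of the $H_\beta$ onto $U$ only through their action on $N_l$. This subspace is determined by the conditioning and the earlier readings, and it is orthogonal to the earlier $N_i$. Therefore

$$b_l=-\chi_lu+w_l,$$

where $\chi_l$ is the norm of a standard Gaussian vector in $\mathbf R^m$ and $w_l$ is standard Gaussian in $U\cap u^\perp$. These variables are independent of each other and of the $g_\alpha$.

Put $\Sigma\equiv\sum_lc_l$. A standard Gaussian vector in $\mathbf R^N$ has expected norm at least $\sqrt{2N/\pi}$, so

$$\begin{aligned}\mathbf E\|F(x_K)\|^2&=\mathbf E\Big(\|F(0)\|-\sum_lc_l\chi_l\Big)^2+(Km-1)\sum_lc_l^2+n\sum_l\psi_l^2\\&\le n-\frac4\pi\sqrt{nm}\,\Sigma+m\Sigma^2+Km\sum_lc_l^2+n\sum_l\psi_l^2.\end{aligned} \tag{5.1}$$

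Choose the $t_l$ so that $y_l=1+lh$, where $0<h\le1$. For $0\le z\le1$ we have $2z-z^2\le d[(1+z)^{2/d}-1]\le2z$. Taking $z=h/y_{l-1}$ gives

$$hy_{l-1}\le c_l^2\le2hy_{l-1},\qquad\psi_l^2\le2h^2.$$

At least $K/2$ of the indices satisfy $y_{l-1}\ge y_{K-1}/2$, so $\Sigma^2\ge K^2hy_{K-1}/8$. Since also $y_{K-1}\ge Kh$, we get

$$\sum_lc_l^2\le\frac{16\Sigma^2}K,\qquad\sum_l\psi_l^2\le\frac{16\Sigma^2}{K^2}.$$

The sum $\Sigma$ is continuous in $h$, tends to zero with $h$, and is at least $K\ge\sqrt{n/m}$ when $h=1$. So we may arrange that $\Sigma=\theta\sqrt{n/m}$ with $\theta=1/50$. The right-hand side of (5.1) is then at most $n(1-4\theta/\pi+33\theta^2)<0.99n$. □

Taking $m=1$ shows that $O(\sqrt n)$ calls suffice for a fixed reduction. Taking $m=\lceil n/K^2\rceil$, for $2\le K\le\sqrt n$ and large $n$, gives such a reduction with $KW=O(n)$.

## 6. An inexact Newton method.

We now allow least-squares steps. The method below takes the step of Algorithm TR in [12], with two changes: the radii are prescribed, and each step is orthogonal to its predecessors. The use of orthogonal increments is borrowed from Subag's algorithm for spin glasses [22], which was adapted to random equations in [16], [17].

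ALGORITHM OTR (orthogonal trust region method).

> LET $x_0=0$ AND $q\in[\tfrac12,1)$ BE GIVEN.
> FOR $k=0,1,\dots$ DO:
> &emsp;SET $\Delta_k^2=q^k(1+\|x_k\|^2)/d$.
> &emsp;LET $s_k$ MINIMIZE $\|F(x_k)+F'(x_k)s\|$ OVER $\|s\|\le\Delta_k$, $s\perp s_0,\dots,s_{k-1}$.
> &emsp;SET $x_{k+1}=x_k+s_k$.

For a matrix $A$ and $\sigma>0$, put $Y(A,\sigma)\equiv\sigma^2\operatorname{tr}(A^TA+\sigma^2I)^{-1}$. By interlacing, deleting a row increases $Y$ by an amount in $[0,1]$. Restricting $A$ to a subspace of codimension $k$ decreases $Y$ by an amount in $[0,k]$. For a unit vector $u$, let $b=A^Tu$ and $A_u=(I-uu^T)A$. The Sherman–Morrison formula gives

$$\sigma^2u^T(AA^T+\sigma^2I)^{-1}u=\frac1{1+b^T(A_u^TA_u+\sigma^2I)^{-1}b}. \tag{6.1}$$

The following estimate uses the usual resolvent argument of random matrix theory [2].

LEMMA 6.1. *If $X$ is an $n\times n$ standard Gaussian matrix and $1\le\mu\le8n$, then $\mu/13\le Y(X,\mu/\sqrt n)\le2\mu$ with probability at least $1-2ne^{-\mu/8}$.*

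*Proof.* Write $\sigma=\mu/\sqrt n$ and $Y=Y(X,\sigma)$. Summing (6.1) over the coordinate vectors gives $Y=\sum_i\sigma^2/(\sigma^2+Z_i)$. Here $Z_i$ is a quadratic form in the $i$th row. Its matrix is independent of that row, lies between $0$ and $I$, and has trace in $[Y,Y+1]$. By Lemma 1.1(b) with $\ell=\mu/8$, with the stated probability

$$\tfrac12Y-\tfrac12\mu\le Z_i\le\tfrac32(Y+1)+\tfrac12\mu\qquad\text{for all }i.$$

If $Y>2\mu$, then $Z_i>Y/4$ and so $Y<4\mu^2/Y$, a contradiction. Thus $Y\le2\mu$ and $Z_i\le5\mu$. Since $\sigma^2\le8\mu$, we get $Y\ge\mu^2/(13\mu)$. □

THEOREM 6.2 (linear decrease for Algorithm OTR). *There are absolute constants $q\in[\frac12,1)$ and $C$ such that, for real $F$ given by* (1.2), *the following holds with probability at least $1-1/n$. For every $k$ with $q^k\ge Cn^{-1}\log n$, the step $s_k$ of Algorithm* OTR *is an inexact Newton step and*

$$\|F(x_k)\|\le Cq^k\sqrt n.$$

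*Proof.* We analyze a modified iteration, in which a minimizer of norm less than $\Delta_k$ is replaced, by a fixed rule, with a feasible vector of norm $\Delta_k$. We will show that no replacement occurs on the event of interest. Put

$$\tau_k\equiv q^k,\qquad\mu_k\equiv8n\tau_k,\qquad\sigma_k\equiv\mu_k/\sqrt n,$$

and consider only indices with $n\tau_k\ge C_1\log n$. We will choose $\epsilon\in(0,1)$ and $q$ first, and then $C_1$. These indices satisfy $k\le\log n/\log(1/q)$, so taking $C_1$ large makes $k/\mu_k$ as small as we like.

*The recursion.* Apply Lemma 3.1 with $e_{k+1}=s_k/\Delta_k$. The coordinates $t_{k+1}=\Delta_k$ are deterministic, and $a_k\equiv1+\|x_k\|^2$ satisfies $a_{k+1}=a_k(1+\tau_k/d)$. Define

$$f_k\equiv a_k^{-d/2}F(x_k),\qquad A_k\equiv(da_k^{d-1})^{-1/2}F'(x_k)|_{V_k^\perp}.$$

By (3.2), $A_k$ is the restriction of an $n\times n$ standard Gaussian matrix to a subspace of codimension $k$. In the variable $z=(d/a_k)^{1/2}s$, the subproblem is to minimize $\|f_k+A_kz\|$ subject to $\|z\|^2\le\tau_k$. Let $z_k$ be the step taken and set $\rho_k\equiv f_k+A_kz_k$.

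Fix $k$ and write $\tau=\tau_k$. Conditionally on stage $k$, (3.1) and (3.2) give

$$f_{k+1}=v+\nu g,\qquad A_{k+1}=A^0+\gamma H. \tag{6.2}$$

Here $v$ and $A^0$ are fixed, $\|v\|\le\|\rho_k\|$, the arrays $g$ and $H$ are independent standard Gaussians, and

$$\nu^2=1-(1+\tau)(1+\tau/d)^{-d},\qquad\gamma^2=1-(1+\tau/d)^{1-d}.$$

In particular, every $A_k$ has full column rank almost surely.

The function $\omega(\tau)\equiv(1+\tau/d)^{d-1}-1$ is convex and lies between $\tau/2$ and $e^\tau-1$. Since $\gamma^2=\omega/(1+\omega)$ and $\nu^2=(1+\tau/d)^{-d}\int_0^\tau\omega$, we have

$$\tau/3\le\gamma^2\le\tau,\qquad\tau^2/11\le\nu^2\le\tau\gamma^2/2. \tag{6.3}$$

*The induction.* We claim that

$$\Phi_k\equiv f_k^T(A_kA_k^T+\sigma_k^2I)^{-1}f_k\le\tau_k\qquad\text{and}\qquad\|A_k^+f_k\|^2>\tau_k. \tag{6.4}$$

The second inequality places the unique minimizer on the boundary of the trust region. Hence no replacement occurs, and the step strictly reduces the norm of the linear model. Since $\Phi_k=\min_z\{\|z\|^2+\|f_k+A_kz\|^2/\sigma_k^2\}$, the first inequality then gives

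$$\|\rho_k\|^2\le\sigma_k^2\tau_k. \tag{6.5}$$

Assume (6.4) at $k$. Write $A$, $f$, $\sigma$, $\mu$ for the quantities at $k+1$, so that $\sigma^2=8q\tau\mu$ and $\|v\|^2\le\sigma^2\tau/q^2$. Each estimate below fails with probability $O(ne^{-c\mu})$, where $c>0$ depends only on $\epsilon$. Lemma 1.1 is applied with $\ell$ a small multiple of $\mu$.

By Lemma 6.1 and interlacing, $Y\equiv Y(A,\sigma)$ lies in $[\mu/14,2\mu]$. With (6.3), this gives

$$\kappa\equiv\gamma^2Y/\sigma^2\in[1/336,\ 1/2].$$

Let $R\equiv(AA^T+\sigma^2I)^{-1}$. We bound the three terms of $f^TRf$ separately.

If $v\ne0$, apply (6.1) with $u=v/\|v\|$. Given $A_u$, the vector $b$ is a fixed vector plus $\gamma$ times a standard Gaussian vector. Since $Y(A_u,\sigma)\ge Y$, Lemma 1.1(b) yields

$$v^TRv\le\frac{\tau q^{-2}}{1+(1-\epsilon)\kappa}.$$

Next, $g$ is independent of $A$, and $\sigma^2\operatorname{tr}R=Y+k+1$. By Lemma 1.1(b) and (6.3),

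$$\nu^2g^TRg\le(1+\epsilon)\nu^2Y/\sigma^2\le(1+\epsilon)\tau\kappa/2.$$

Finally, given $A$, the cross term $2\nu v^TRg$ is a centered Gaussian with standard deviation at most $2\nu\|v\|/\sigma^2\le2\tau/\sqrt\mu$. So it is at most $\epsilon\tau$.

Adding the three bounds, we have

$$\Phi_{k+1}\le\tau\left[\frac{q^{-2}}{1+(1-\epsilon)\kappa}+\frac{(1+\epsilon)\kappa}2+\epsilon\right]. \tag{6.6}$$

At $q=1$ and $\epsilon=0$, the bracket equals

$$1-\frac{\kappa(1-\kappa)}{2(1+\kappa)}\le1-\frac\kappa6\le1-\frac1{2016}.$$

We can therefore fix $\epsilon>0$ and $q<1$ so that the bracket is at most $q$ for all $\kappa\in[1/336,1/2]$. This proves the first part of (6.4) at $k+1$.

For the second part, let $J=2500$ and $\sigma'=\sigma/J$. Lemma 6.1 and interlacing give $Y(A,\sigma')\ge\mu/(14J)$. Let $M$ have eigenvalue $\sigma'^2/(\lambda_i^2+\sigma'^2)$ on the left singular vector of $A$ with singular value $\lambda_i$, and let it vanish on $(\operatorname{range}A)^\perp$. Then $0\preceq M\preceq I$ and $\operatorname{tr}M=Y(A,\sigma')$. By Lemma 1.1(b) and (6.3),

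$$\|A^+f\|^2\ge\frac{f^TMf}{\sigma'^2}\ge\frac{\nu^2Y(A,\sigma')}{2\sigma'^2}\ge\frac{J\tau}{2464}>\tau_{k+1}.$$

At $k=0$, the same argument with $v=0$ and $\nu=1$ gives the second part of (6.4). The first part follows from $\Phi_0\le\|f_0\|^2/(64n)$ and $\|f_0\|\le2\sqrt n$.

*Conclusion.* We may also assume that $\|g\|\le2\sqrt n$ at each step. For $C_1$ large, the total failure probability is at most $1/n$. By (6.2), (6.3), and (6.5),

$$\|f_{k+1}\|\le\sigma_k\sqrt{\tau_k}+2\tau_k\sqrt n\le10\,q^k\sqrt n.$$

Since $a_k^d\le e^{1/(1-q)}$ for every $k$, the theorem follows. □

Inequality (6.6) explains why these steps succeed. A regularized step leaves unsolved the part of the residual that lies along the small singular values. The step also perturbs the Jacobian, which moves part of this remainder to larger singular values, where the next step can remove it. This gain outweighs the new nonlinear error, because of the factor $1/2$ in the last inequality of (6.3).

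## 7. Postview.

For Gaussian polynomial systems of a common degree, the way in which the Newton equation is solved determines how fast a method leaves its starting residual.

- Methods built from square solves with the untransposed Jacobian stagnate until $K(W+K\log(nd))$ is of order $n$. For Newton's method with a line search and fixed $d$, this means at least of order $\sqrt{n/\log n}$ iterations.
- Over $\mathbf R$, this threshold is sharp for the class, up to the logarithm, for a small fixed reduction. For real quadratic systems, the number of calls needed for such a reduction is exactly of order $\sqrt n$.
- Over $\mathbf R$, least-squares inexact steps give a linear rate independent of $n$ and $d$, down to relative residual $O(n^{-1}\log n)$.

These results have limits. Theorem 5.1 concerns a specially designed method. We have not shown that Algorithm DN itself emerges from stagnation after about $\sqrt n$ iterations, or that it eventually converges. Theorem 6.2 bounds residuals and does not assert convergence to a solution; its constants are large, and we have not tried to optimize them. Finally, the model (1.2) has none of the structure, such as monotonicity, that often makes Newton's method effective in applications.
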